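# True and False Discoveries of the Graphical Horseshoe

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical horseshoe reports an edge when the credible interval for an entry of the precision matrix excludes zero. We determine the error rates of this rule for graphs of bounded degree, using the full likelihood and the fully Bayesian prior, when the dimension $p$ may be much larger than the sample size $n$. With no condition on signal strength, the marginal posteriors of almost all distant pairs reduce to univariate horseshoe posteriors. Under a margin condition, we identify the limit of the global shrinkage parameter and the selected graph. When the true edges are detectable, central $1-\alpha$ intervals have false discovery proportion asymptotic to $\alpha/\{2(1-\alpha)\log p\}$, whatever the graph. A data-driven choice of $\alpha$ attains any prescribed false discovery rate, and on average over the edges the posterior is as efficient as if the graph were known. For weakly correlated graphs the detection threshold is optimal, including its constant. When weak and strong edges are mixed, a fixed fraction of the discoveries can be false at every credible level.

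*Keywords:* credible interval; false discovery rate; Gaussian graphical model; global–local shrinkage.

## 1 Introduction

A sparse precision matrix is usually estimated in order to read off a network. The graphical lasso (Friedman et al., 2008) returns exact zeros. Continuous shrinkage priors, such as that of Wang (2012), do not, so they need a separate rule for declaring edges.

Li, Craig and Bhadra (2019) placed the horseshoe prior of Carvalho et al. (2010) on the off-diagonal entries and selected a pair when its central 50% credible interval excluded zero. In their simulations about nine in ten selected edges were true, across quite different graphs and dimensions. They left the theory of these true and false discoveries as an open problem.

In this paper, we solve that problem for graphs of bounded degree under a margin condition. In particular, when the edges are detectable, the 50% rule has false discovery proportion
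$$
\frac{1+o_P(1)}{2\log p}.
$$
A contraction rate cannot give such a result. The false edges are about $p/\log p$ pairs among $p(p-1)/2$, all coupled through a determinant, a positive definiteness constraint and a shared scale. Moreover, when $p\gg n$ even the diagonal cannot be estimated consistently in Frobenius norm. Our main tool is a comparison of the posterior with an explicit measure, with an error on the logarithmic scale that is smaller than $p/(\log p)^A$ for every $A$.

The rest of Section 1 reviews earlier work, and Section 2 gives the model and assumptions. Section 3 treats discoveries, and Section 4 treats bias and coverage. Section 5 compares the theory with published simulations, and Section 6 concludes. Proofs are in the Supplementary Material.

### 1.1 Related Works on Selection with the Horseshoe

For independent normal means, van der Pas et al. (2017) showed that selection by horseshoe credible intervals is conservative. Castillo and Roquain (2020) bounded the false discovery rates of the corresponding spike-and-slab rules.

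The closest work is Banerjee, Castillo and Villers (2026). They introduced the $s$-values and the cumulative rule used below. In the normal means model with an empirical Bayes scale, they proved sharp concentration of that scale, optimal testing risk and false discovery rate control. They studied graphical models by simulation.

For precision matrices, Sagar et al. (2024) proved Frobenius contraction for $p=n^b$ with $b<1$, using a deterministic global scale and a prior restricted to bounded eigenvalues. Mai (2024) studied concentration of a tempered posterior, and Carter (2025) studied posterior propriety under separable priors. None of these results concerns selection errors. Among frequentist methods, Liu (2013) controls the false discovery rate using nodewise regressions.

Two earlier ideas shape our proof. The two-groups approximation to a univariate sparse prior is due to McCullagh and Polson (2018). The separation of a sparse configuration into small clusters, and the role of cancellation within a cluster, are familiar from Jin et al. (2014).

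## 2 Edge Selection with the Graphical Horseshoe

### 2.1 The Hierarchical Model and the Selection Rules

The data $Y$ consist of independent $\mathbf y_1,\dots,\mathbf y_n\sim\mathrm{Normal}(\mathbf 0,\Sigma_0)$. Write $\Sigma_0=(\sigma_{ij})$, $\Omega_0=\Sigma_0^{-1}$ and $S=n^{-1}\sum_k\mathbf y_k\mathbf y_k'$. Let $E_0$ be the off-diagonal support of $\Omega_0$. The prior of Li et al. (2019) is
$$
\omega_{ii}\propto1,\qquad \omega_{ij}\mid\lambda_{ij},\tau\sim\mathrm{Normal}(0,\lambda_{ij}^2\tau^2),\qquad \lambda_{ij},\tau\sim C^+(0,1),
$$
with the joint density restricted to positive definite $\Omega$. The flat diagonal gives this prior infinite mass, so propriety of the posterior must be proved.

For a pair $e=\{i,j\}$, define the $s$-value and the selected graph by
$$
s_e=2\min\{\Pi(\omega_e<0\mid Y),\ \Pi(\omega_e>0\mid Y)\},\qquad \hat E_\alpha=\{e:s_e<\alpha\}.
$$
Thus $\hat E_\alpha$ contains the pairs whose central $1-\alpha$ interval excludes zero. The cumulative rule $\hat E^{\rm cum}_\beta$ selects the $k$ smallest $s$-values, with $k$ as large as possible subject to their average being at most $\beta$. For a selected graph $\hat E$, put
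$$
\mathrm{FDP}=\frac{|\hat E\setminus E_0|}{\max(|\hat E|,1)},\qquad \mathrm{TPR}=\frac{|\hat E\cap E_0|}{|E_0|}.
$$

### 2.2 Assumptions

Let $p\to\infty$, and fix $\kappa\in(0,1)$, which may be arbitrarily small.

**(A1)** $n^\kappa\le p\le n^{1/\kappa}$. Either $p=o(n^2)$, or the prior on $\tau$ is truncated to $(0,1]$.

**(A2)** The eigenvalues of $\Omega_0$ lie in $[\kappa,1/\kappa]$, and $E_0$ is contained in a graph $\mathcal G$ of maximum degree at most $1/\kappa$.

For $p=o(n^2)$, we therefore analyze the published prior without modification. Call a pair *distant* if its endpoints are more than
$$
R=2\lceil(\log p)^{2/5}\rceil^2+2
$$
apart in $\mathcal G$. Only $p^{1+o(1)}$ pairs are not distant.

To describe which edges the posterior finds, define the nonrandom criterion
$$
F(E)=\frac n4\min_A\operatorname{tr}\{(\Sigma_0A-I)^2\}+|E|\log p,
$$
where $A$ ranges over symmetric matrices with off-diagonal support in $E$. The first term is the quadratic approximation to the Kullback–Leibler cost of fitting $E$.

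**(A3)** There is a graph $E_*\subset\mathcal G$ with $k_*=|E_*|\ge\kappa p$ such that, for every graph $E$,
$$
F(E)\ge F(E_*)+\kappa\,|E\triangle E_*|\log p .
$$

We call $E_*$ the *visible graph*. It need not equal $E_0$. Theorem 3.3 identifies it in several cases.

## 3 True and False Discoveries

For a distant pair $e=\{i,j\}$, put $\gamma_e=\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2$ and $\hat\omega_e=(\sigma_{ij}-S_{ij})/\gamma_e$. Let $Q_e^\tau$ be the posterior of $\omega$ in the univariate model $\hat\omega_e\sim\mathrm{Normal}\{\omega,1/(n\gamma_e)\}$, under a horseshoe prior of scale $\tau$.

**Theorem 3.1.** *Assume (A1) and (A2), and fix $A>0$. With probability tending to one, the posterior is proper and all but at most $p/(\log p)^A$ distant pairs satisfy*
$$
\Big\|\Pi(\omega_e\in\cdot\mid Y)-\int Q_e^\tau\,\Pi(d\tau\mid Y)\Big\|_{\rm TV}\le(\log p)^{-A}.
$$

No signal strength is assumed. The exceptional pairs are far fewer than the false discoveries counted next. The theorem also shows that the evidence for a distant edge comes from the error in its *marginal* sample covariance.

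**Theorem 3.2.** *Assume (A1)–(A3), and fix $\alpha,\beta\in(0,1)$.*

*(1) For every $\varepsilon>0$, $\Pi(|\tau/\tau_*-1|>\varepsilon\mid Y)\to0$ in probability, where*
$$
\tau_*=\frac{\pi^{3/2}k_*}{\big(\sum_i\sigma_{ii}^{1/2}\big)^2}\sqrt{\frac{\log p}{n}} .
$$

*(2) The credible interval rule satisfies*
$$
|E_*\setminus\hat E_\alpha|=o_P\Big(\frac p{\log p}\Big),\qquad
|\hat E_\alpha\setminus E_*|=\{1+o_P(1)\}\frac{\alpha}{1-\alpha}\,\frac{k_*}{2\log p}.
$$
*All but $o_P(p/\log p)$ pairs in $\hat E_\alpha\setminus E_*$ are distant. Consequently, if $E_*\subset E_0$,*
$$
\mathrm{FDP}(\hat E_\alpha)=\frac{\alpha+o_P(1)}{2(1-\alpha)\log p},\qquad
\mathrm{TPR}(\hat E_\alpha)=\frac{k_*}{|E_0|}+o_P(1).
$$

*(3) The cumulative rule contains all but $o_P(p)$ edges of $E_*$ and has size $\{1+o_P(1)\}k_*/(1-\beta)$. Its FDP is therefore at most $\beta+o_P(1)$ if $E_*\subset E_0$, and tends to $\beta$ in probability if $E_*=E_0$.*

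The constant in Part (2) has a simple explanation. A distant pair is selected when its standardized score exceeds a threshold $u\approx\sqrt{2\log p}$. The global scale adjusts until the prior expects $k_*$ signals beyond $u$. At $u$, the density of noise is $\alpha/(1-\alpha)$ times the density of signal. A normal tail is about its density divided by $u$, while a horseshoe tail is about its density multiplied by $u$. Their ratio supplies the factor $1/u^2$.

Let $\rho_e$ be the true partial correlation of the pair $e$. Let $\lambda$ be the largest eigenvalue of $\Omega_0$ after rescaling to unit diagonal.

**Theorem 3.3.** *Assume (A1) and (A2), and fix $\varepsilon\in(0,1)$. In Parts (1)–(3), (A3) holds after decreasing $\kappa$ if necessary.*

*(1) If $|E_0|\ge\kappa p$ and $n\rho_e^2\ge(2+\varepsilon)\lambda^2\log p$ on $E_0$, then $E_*=E_0$.*

*(2) Suppose the numbers $n\rho_e^2/\log p$ are bounded, none lies in $[2-\varepsilon,2+\varepsilon]$, and at least $\kappa p$ of them exceed 2. Then $E_*=\{e:n\rho_e^2>2\log p\}$.*

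*(3) For small enough $\kappa$, there are matrices $\Omega_0$ with $4\times4$ diagonal blocks such that $\mathrm{FDP}(\hat E_\alpha)\to1/4$ in probability for every $\alpha\in(0,1)$.*

*(4) No selection rule has $\mathrm{FDP}\to0$ and $\mathrm{TPR}\to1$ in probability, uniformly over perfect matchings $E_0$ with $n\rho_e^2=(2-\varepsilon)\log p$.*

Parts (2) and (4) show that the untuned posterior attains the optimal detection threshold $\sqrt{2\log p/n}$ for weakly correlated graphs. Part (3) shows that the conservativeness known for normal means can fail in graphical models. In that example, the posterior confidently replaces two weak true edges by one false edge.

## 4 Bias and Coverage at the True Edges

Li et al. (2019) argued that their estimator is nearly unbiased at large entries. Their argument treats the diagonal as known and uses a least squares estimate, which is unavailable when $p$ exceeds $n$ substantially. The next theorem needs neither device.

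Let $v_e/n$ be the Cramér–Rao bound for $\omega_e$ when the graph $E_0$ is known. Let $d_{\rm BL}$ denote the bounded Lipschitz distance.

**Theorem 4.1.** *Assume (A1)–(A3) with $E_*=E_0$.*

*(1) There are random variables $\tilde\omega_e$, with mean $(\Omega_0)_e$ and variance $v_e/n$, that are asymptotically normal uniformly in $e\in E_0$ and satisfy*
$$
\frac1{|E_0|}\sum_{e\in E_0}d_{\rm BL}\Big[\Pi\big\{\sqrt{n/v_e}\,(\omega_e-\tilde\omega_e)\in\cdot\mid Y\big\},\ \mathrm{Normal}(0,1)\Big]\to0
$$
*in probability.*

*(2) For an edge $e$ drawn uniformly from $E_0$, the error of the posterior median, multiplied by $\sqrt{n/v_e}$, converges in law to $\mathrm{Normal}(0,1)$. The central $1-\alpha$ credible interval covers the true value with probability tending to $1-\alpha$.*

The variance $v_e$ is at most the unrestricted bound $(\Omega_0)_{ii}(\Omega_0)_{jj}+(\Omega_0)_{ij}^2$ attained by Ren et al. (2015). On average over the edges, not knowing the graph costs nothing to first order.

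## 5 Comparison with Published Simulations

Table 1 lists one minus the precision of the 50% rule at $n=120$, taken from Tables S.2–S.4 of Li et al. (2019). We ran no new simulations.

**Table 1.** Asymptotic and reported false discovery proportions.

| $p$ | $1/(2\log p)$ | Cliques negative | Cliques positive | Random | Hubs |
|---|---|---|---|---|---|
| 100 | .109 | .112 | .054 | .075 | .167 |
| 200 | .094 | .103 | .054 | .067 | .131 |
| 400 | .083 | .095 | – | – | .112 |

Agreement is closest for the negative cliques, the only design in which every true edge was found. The other entries are within about a factor of two. The expansion is in $\log p$, so close agreement cannot be expected in general at these dimensions.

## 6 Conclusions

The graphical horseshoe selects the minimizer of an explicit criterion, together with a predictable number of distant pairs whose sample covariances have unusually large errors. The resulting formula converts a credible level into a false discovery proportion.

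Our results assume bounded degree and a polynomial relation between $n$ and $p$. The exact counts also require a margin and order $p$ visible edges. Growing degrees, much sparser graphs and edges at the detection threshold remain open.

---

# Supplementary Material

## S.1 Notation and Preliminaries

Throughout, $p$ is large, and the positive constants $c,C$ may change from line to line. Put
$$
L=\log p,\quad H=e^{L^{1/3}},\quad \delta=1/H,\quad r=\lceil L^{2/5}\rceil,\quad K=\min(n,p)^{1/10},\quad t_0=\frac1{np^6},\quad t_1=\frac{L^6}p .
$$
Then $R=2r^2+2$ and $K\ge p^c$, and $H$ exceeds every fixed power of $L$. Balls of radius $O(R)$ in $\mathcal G$ have $p^{o(1)}$ vertices. The symbol $\iota$ denotes a deterministic quantity of order $O(pH^{-c})$ for some $c>0$, which may also change from line to line.

**Pairs.** Pairs now include the diagonal. The *length* of a pair is the distance in $\mathcal G$ between its endpoints, possibly infinite. Pairs of length at most one are *anchors*, and the others are *null*. Pairs of length at most $R$ are *near*, and form the set $\mathcal N$. Two pairs are *linked* if their endpoints can be matched so that both distances are at most $r$. Each pair is linked to $p^{o(1)}$ pairs.

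**Likelihood.** Write $\theta=\sqrt n\,\Omega$, $\mu=\sqrt n\,\Omega_0$, $X=\theta-\mu$ and $t=\sqrt n\,\tau$. We identify symmetric matrices with vectors indexed by pairs. The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $X_j$ for column $j$, and $X_B$ for $X$ with the entries outside $B$ set to zero. Define $\xi$, $\Gamma$ and $q$ by
$$
\xi'X=-\tfrac{\sqrt n}2\operatorname{tr}\{(S-\Sigma_0)X\},\qquad X'\Gamma X=\tfrac12\operatorname{tr}\{(\Sigma_0X)^2\},\qquad q(X)=\xi'X-\tfrac12X'\Gamma X .
$$
Then $\Gamma=\mathrm{Cov}(\xi)$ has eigenvalues in $[c,C]$. Its inverse acts by multiplication by $\Omega_0$ on both sides, up to a factor of two on the diagonal. Hence $\Gamma^{-1}$ has bounded absolute row sums. For distant $e$, put $q_e(x)=\xi_ex-\gamma_ex^2/2$ and $z_e=\xi_e/\sqrt{\gamma_e}$.

The likelihood ratio $\mathcal L(X)$ of $\Omega$ to $\Omega_0$ is $e^{\xi'X}$ times a nonrandom function of $X$. Taylor expansion gives
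$$
\log\mathcal L(X)=q(X)+O(\|X\|_{\rm op}\|X\|^2/\sqrt n)\qquad\text{if }\|X\|_{\rm op}\le c\sqrt n. \tag{S.1}
$$
Outside the positive definite cone, we set both $\mathcal L$ and the sampling law $P_\Omega$ to zero. We write $\mathrm E_0$ for expectation under $\Omega_0$.

Following the polynomial approximation method of Demko et al. (1984), let $\tilde\Sigma=\kappa\sum_{k=0}^r(I-\kappa\Omega_0)^k$. It vanishes beyond distance $r$, and $\|\tilde\Sigma-\Sigma_0\|_{\rm op}\le\delta$. Define $\tilde\Gamma$ like $\Gamma$, with $\tilde\Sigma$ in place of $\Sigma_0$. It vanishes between unlinked pairs, and $\|\tilde\Gamma-\Gamma\|_{\rm op}\le C\delta$.

Let $J=\{1,\dots,m\}$ with $m=\min(p,\lfloor n/2\rfloor)$. Let $G$ be the event
$$
\sqrt n\|S-\Sigma_0\|_\infty\le C\sqrt L,\qquad \sqrt n\|(\tilde\Sigma\Omega_0-I)(S-\Sigma_0)\|_\infty\le C\delta\sqrt L,\qquad \lambda_{\min}(S_{JJ})\ge c .
$$
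Bernstein's inequality and the usual smallest eigenvalue bound for Wishart matrices give $P_{\Omega_0}(G)\to1$.

**Prior.** Given $t$, the prior $\Pi_t$ is Lebesgue measure on the diagonal of $\theta$. The off-diagonal entries are independent with density $h_t(x)=h(x/t)/t$. The horseshoe density $h$ is symmetric and decreasing in $|x|$. Using $0\le\lambda^{-2}-(1+\lambda^2)^{-1}\le\lambda^{-4}$ in its mixture representation gives
$$
0\le a_0x^{-2}-h(x)\le C\min(x^{-2},x^{-4}),\qquad a_0=\sqrt{2/\pi^3}. \tag{S.2}
$$
Its pole at zero is logarithmic (Carvalho et al., 2010).

**Two inequalities.** If $T$ is a sum of independent variables in $[0,a]$, then
$$
P(T>2\mathrm ET+ax)\le e^{-x}. \tag{S.3}
$$
If events $A_j$ depend on independent variables, and each variable enters at most two events, then $P(\bigcap_jA_j)\le\prod_jP(A_j)^{1/2}$ (Finner, 1992).

**Scores.** Choose $C_1\ge3$ so that $|z_e|\le C_1\sqrt L$ on $G$. Put $\bar z_e=\min(|z_e|,C_1\sqrt L)$, and define $\bar Z$ in the same way from a standard normal $Z$. Finally, put $\chi_e=\min(1,t_1e^{\bar z_e^2/2})$.

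**Lemma S.1.** *Let the $f_e$ be nonnegative nondecreasing functions, indexed by distant pairs.*

*(1) For any fixed number of pairwise unlinked pairs, $\mathrm E_0\prod f_e(\bar z_e)=\{1+O(\delta L)\}\prod\mathrm Ef_e(\bar Z)$.*

*(2) If $f_e\le2$ and $M=\sum_e\mathrm Ef_e(\bar Z)\ge\sqrt p$, then $\sum_ef_e(\bar z_e)=M\{1+O_P(H^{-1/3})\}$.*

*(3) $\mathrm E_0\chi_e\le CL^7/p$, and $\mathrm E_0\chi_e\chi_f\le p^{-1-c}$ for $e\ne f$.*

*Proof.* A fixed number of scores depend on a Wishart matrix of fixed dimension. Use its Bartlett decomposition, and couple each chi variable to a normal variable by quantiles. This couples the scores to a Gaussian vector with the same covariance, with error at most $n^{-1/4}$ outside an event of probability $e^{-n^c}$.

For unlinked pairs the correlations are $O(\delta)$. On a cube of side $O(\sqrt L)$, the Gaussian density is then $1+O(\delta L)$ times the product density. Hence
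$$
P(\bar z_e\ge u_e\text{ for all these }e)=\{1+O(\delta L)\}\prod P(\bar Z\ge u_e)
$$
uniformly in $0\le u_e\le C_1\sqrt L$. Integrating over level sets proves (1).

The variance in (2) is consequently at most $C\delta LM^2+p^{o(1)}M$, which proves (2).

The first bound in (3) is a normal integral. For the second, distinct scores have absolute correlation at most $1-c$. Choose $a>1/2$ with $a(2-c)<1$, and use $\chi_e\le(t_1e^{\bar z_e^2/2})^a$. The coupling gives $\mathrm E_0\chi_e\chi_f\le Ct_1^{2a}$. ∎

## S.2 Localization of the Posterior

Let $M$ be a $p\times p$ matrix whose columns satisfy $\|M_j\|_1\le\sqrt n/2$. The log likelihood ratio of $(I-M/\sqrt n)\Omega(I-M/\sqrt n)'$ to $\Omega$ is
$$
T(M)=\sqrt n\operatorname{tr}(M\Omega S)-\tfrac12\operatorname{tr}(M\Omega M'S)+n\log\det(I-M/\sqrt n).
$$
Therefore
$$
\mathrm E_\Omega e^{T(M)}=1. \tag{S.4}
$$
The expression $T(M)$ involves only those columns of $\Omega$ for which $M_j\neq0$. This is what removes the need for an eigenvalue restriction on the prior.

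Put $x_j=\|X_j\|_1$. Call column $j$

- *tame* if $x_j\le K$;
- *peaked* if $x_j>K$ and $\|X_j\|_\infty\ge x_j/K^{1/3}$;
- *flat* otherwise.

Let $X_j^>$ retain the entries of $X_j$ that exceed $L$ in absolute value.

**Lemma S.2.** *We have $P_\Omega(G)\le e^{-\mathcal C(X)}$, where*
$$
\mathcal C(X)=\sum_{j\text{ peaked}}x_j+c\sum_{j\text{ tame}}\|X_j^>\|^2 .
$$

*Proof.* The spectral radius of $M/\sqrt n$ is at most $1/2$. Schur's inequality for eigenvalues thus gives
$$
n\log\det(I-M/\sqrt n)\ge-\sqrt n\operatorname{tr}M-\sum_j\|M_j\|^2 .
$$
Also $\Omega\preceq\operatorname{diag}(\|\Omega_j\|_1)$, and $\|\Omega_j\|_1\le C(1+x_j/\sqrt n)$. On $G$ it follows that
$$
T(M)\ge\sum_j\Big\{X_j'\Sigma_0M_j-C(1+x_j/\sqrt n)\big(\sqrt L\|M_j\|_1+\|M_j\|^2\big)\Big\}.
$$
For a peaked column whose largest entry in absolute value is $X_{ij}$, take $M_j=2K^{1/3}\operatorname{sgn}(X_{ij})(\Omega_0)_i$. Its term is at least $2x_j-C(1+x_j/\sqrt n)K^{2/3}\ge x_j$.

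For a tame column, take $M_j$ to be a small constant times $\Omega_0X_j^>$. Since $\|X_j^>\|_1\le\|X_j^>\|^2/L$, its term is at least $c\|X_j^>\|^2$. For a flat column, take $M_j=0$. Now apply (S.4). ∎

Let $\mathcal W$ be the set of columns that are not tame, and let $U$ be the set of vertices within distance $R$ of $\mathcal W$. Let $X^\circ$ be $X$ with its $\mathcal W\times\mathcal W$ block set to zero. Call a pair *small* if it is null and $|X_e|\le\delta$. Let $\zeta_j$ be the larger of 1 and the twelfth largest $|X_e|$ among null pairs containing $j$.

**Lemma S.3.** *There is $c_1\in(0,1/2)$ such that, with probability tending to one, the posterior is proper and gives mass at least $1-C/p$ to the set $\mathcal K$ on which $t_0\le t\le t_1$ and:*

*(a) $|U|\le p^{1-c_1}$;*

*(b) $\|X^\circ\|_1+\|X^\circ\|^2\le pL^9$;*

*(c) the sum of $X_e^2$ over small pairs is at most $pL^7\delta$, and so is the sum of $|X_e|$ over small pairs that are near or touch $U$;*

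*(d) $|X_{jj}|\le p^2\zeta_j$ for every $j$.*

*Proof.* We use the prior mass argument of Barron (1988), with extra steps for the improper diagonal.

*Step 1: the off-diagonal prior.* Fix $t$. In a flat column, the sum of the absolute null entries is at least $K^{1/3}/2$ times their maximum. Put $u=pt/K^{1/9}$. Then either this maximum is at most $u$, or $\sum\min(|X_e|/u,1)\ge K^{1/3}/2$. The first event has probability at most $e^{-cK^{1/9}}$. So does the second, by (S.3), since the sum has mean at most $CLK^{1/9}$.

By Finner's inequality and a union bound, there are at most $p/K^{1/18}$ flat columns, outside an event of probability $e^{-pL^2}$. If also $\mathcal C(X)\le pL^2$, there are at most $pL^2/K$ peaked columns, and (a) follows.

Suppose $t>t_1$. Each column has a null entry exceeding $L^3$ in absolute value, except with probability $e^{-cL^3}$. By Finner's inequality, at least half of the columns do, except with probability $e^{-pL^2}$. Together with (a), this contradicts $\mathcal C(X)\le pL^2$.

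Suppose $t\le t_1$. For null $e$, we have $\mathrm E\min(|X_e|,L)\le Ct_1L$ and $\mathrm EX_e^21_{|X_e|\le\delta}\le Ct_1\delta$. Apply (S.3), with a union bound over the sets $U$ allowed by (a). Outside an event of probability $Ce^{-pL^2}$, we obtain (c) and $\sum_{\rm null}\min(|X_e|,L)\le CpL^7$. Together with $\mathcal C(X)\le pL^2$, the latter bound gives (b).

Finally, a column violating (d) is peaked and contributes at least $|X_{jj}|>p^2$ to $\mathcal C(X)$.

Let $A_t$ be the set where $t>t_1$ or one of (a)–(d) fails. Let $\Pi_t^*$ be $\Pi_t$ with independent standard Cauchy laws for the $X_{jj}$. By Lemma S.2, we have shown that
$$
\int_{A_t}P_\Omega(G)\,d\Pi_t^*\le Ce^{-pL^2}. \tag{S.5}
$$

*Step 2: the flat diagonal.* The observation about (d) gives
$$
\int P_\Omega(G)\prod_j\pi(1+X_{jj}^2)\,d\Pi_t\le\mathrm E\prod_jC(p^2\zeta_j)^3 .
$$
With $u=\max(1,pt)$, we have $\prod_j\zeta_j^3\le u^{3p}\prod_{\rm null}\max(1,|X_e|/u)^{1/2}$. Its expectation is at most $u^{3p}(1+C/p)^{p^2}$. By Cauchy–Schwarz, every set $A$ therefore satisfies
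$$
\int_AP_\Omega(G)\,d\Pi_t\le\{p\max(1,t)\}^{Cp}\Big\{\int_AP_\Omega(G)\,d\Pi_t^*\Big\}^{1/2}. \tag{S.6}
$$
For $A=A_t$ and $t\le e^{L^{3/2}}$, this is at most $e^{-cpL^2}$.

*Step 3: very large $t$.* Values $t>e^{L^{3/2}}$ occur only for the untruncated prior, in which case $m^2/p\to\infty$. Let $\Psi=\{(\Omega^{-1})_{JJ}\}^{-1}$. If $\|\Psi\|_{\rm op}>\sqrt t$, a chi-squared tail bound gives $P_\Omega\{\lambda_{\min}(S_{JJ})\ge c\}\le e^{-c\sqrt t}$.

Otherwise, the Schur complement formula places each off-diagonal entry of $\theta_{JJ}$ within $\sqrt{nt}$ of a value determined by the entries outside that block. This has $\Pi_t^*$-probability at most $t^{-m(m-1)/6}$. Hence (S.6) is at most $t^{-p}$ for every $A$.

*Step 4: the normalizing constant.* Since $\mathrm E_0(1_G\mathcal L)=P_\Omega(G)$, Steps 2 and 3 show that $\int\mathcal L\,d\Pi$ is almost surely finite on $G$. They also show that, on $G$, the contribution of the sets $A_t$ has expectation at most $e^{-pL^{3/2}}$.

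Restricting to $t\in[t_0,2t_0]$ and $\|X\|_\infty\le p^{-2}$ gives $\int\mathcal L\,d\Pi\ge e^{-CpL}$ on $G$. By Markov's inequality, the sets $A_t$ have posterior mass at most $1/p$ with probability tending to one.

*Step 5: very small $t$.* Let $t<t_0$, $t'\in[pt_0,2pt_0]$ and $u=1/(np^2)$. Keep the off-diagonal entries of $\theta$ outside $[-u,u]$, where $h_t\le h_{t'}$. Redraw the others from $h_{t'}$ conditioned on $[-u,u]$, and add $2pu$ to the diagonal.

This increases $\theta$ in the semidefinite order, and on $G$ it lowers $\log\mathcal L$ by at most $C\sqrt n\,p^2u\le1$. It maps $\Pi_t$ to a measure bounded by $(1-Cp^{-3})^{-p^2}\Pi_{t'}$. Thus the marginal likelihood at $t$ is at most $C$ times that at $t'$, and $\Pi(t<t_0\mid Y)\le C/p$. ∎

## S.3 Comparison with an Explicit Measure

Let $E(\theta)$ be the set of off-diagonal near pairs with $|\theta_e|>\delta$. Let $\theta^\flat$ retain only these entries and the diagonal. Define
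$$
\mathcal A=\big\{\|\theta^\flat-\mu\|_\infty\le2K,\ \ \|\theta^\flat-\mu\|^2\le pL^{10},\ \ \|\theta_{\mathcal N}-\theta^\flat\|_1\le p\sqrt\delta\big\}.
$$
On $G$, every $\theta\in\mathcal A$ satisfies $q(\theta^\flat-\mu)=q(X_{\mathcal N})+O(\iota)$. Let $Q$ be the probability measure proportional to
$$
d\mathcal R=1_{\{t_0\le t\le t_1\}}1_{\mathcal A}\exp\Big\{q(\theta^\flat-\mu)+\sum_{e\text{ distant}}q_e(\theta_e)\Big\}\,d\Pi ,
$$
and write $|\mathcal R|$ for the total mass of $\mathcal R$.

Given $t$, the distant entries are independent under $Q$, and independent of the near entries. Their densities are $e^{q_e}h_t/m_e(t)$, where $m_e(t)=\int e^{q_e}h_t$. Up to the factor $\sqrt n$, these are the laws $Q_e^\tau$.

**Proposition S.4.** *Assume (A1) and (A2). There is an $\iota$ for which the following holds with probability tending to one, simultaneously for all measurable sets $\mathcal S$ and $\mathcal S^+$ of values of $(t,\theta)$. If $\mathcal S^+$ contains every point obtained from a point of $\mathcal S$ by changing at most $\iota$ entries of $\theta$, then*
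$$
\Pi(\mathcal S\mid Y)\le e^\iota Q(\mathcal S^+)+C/p .
$$

*Proof. Step 1: choosing exceptional pairs.* Fix a small constant $\eta>0$, and take $(t,X)\in\mathcal K$ with $\Omega$ positive definite. The constants $C$ and $C_2$ in Steps 1 and 2 do not depend on $\eta$.

Call a pair *significant* if it is not small. Call a significant pair *isolated* if it has length greater than $R+2r$, does not touch $U$, and is linked to no other significant pair.

For $1\le i\le r$, let $B_i$ consist of the significant, non-isolated pairs that have an endpoint within distance $ir$ of $\mathcal W$ or have length greater than $R-2ir$. These sets increase with $i$. Every significant pair linked to a pair in $B_i$ belongs to $B_{i+1}$.

The numbers $p\delta+\|X^\circ_{B_i}\|^2$ lie in $[p\delta,2pL^9]$, and $(1+\eta^4)^{r-2}>2HL^9$. So for some $2\le i<r$, the next number is at most $1+\eta^4$ times the $i$th. Take the first such $i$, and put
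$$
B=B_i,\qquad b=X_B,\qquad b^\circ=X^\circ_B .
$$
Let $v$ be $X_{B^c}$ with the small entries touching $U$ deleted. Then $v$ vanishes on all pairs with an endpoint within distance $2r$ of $\mathcal W$. The choice of $i$, together with (b) and (c), gives
$$
|v'\tilde\Gamma b^\circ|\le C\eta^2\|b^\circ\|^2+\iota. \tag{S.7}
$$

Every distant pair outside $B$ is small or isolated. Removing the small entries from the quadratic form costs $O(\iota)$, and so does replacing $\Gamma$ by $\tilde\Gamma$. Using also the second bound in (c), we obtain on $G$
$$
q(X_{B^c})=q(v)+O(\iota)=q(X_{\mathcal N\setminus B})+\sum_{e\text{ distant},\,e\notin B}q_e(X_e)+O(\iota). \tag{S.8}
$$

*Step 2: a pointwise likelihood bound.* Let $P$ be the coordinate projection onto the tame columns. In (S.4), take
$$
M=\tfrac12v\tilde\Sigma+\eta\,\Omega_0b^\circ P .
$$
Then $M=MP$ and $\|M_j\|_1\le Kp^{o(1)}$. Expand the determinant to second order, and substitute $\Omega=\Omega_0+X/\sqrt n$. Only tame columns of $X$ appear, so on $G$ the remainders total $O(K^3p^{1+o(1)}/\sqrt n)=O(\iota)$. This gives
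$$
T(M)=\sqrt n\operatorname{tr}\{M\Omega_0(S-\Sigma_0)\}+\operatorname{tr}(MX^\circ\Sigma_0)-\tfrac12\big\{\operatorname{tr}(M\Omega_0M'\Sigma_0)+\operatorname{tr}(M^2)\big\}+O(\iota).
$$
We bound the three terms separately.

- By the first two conditions in $G$, the first term is at least $-\xi'v-C\eta\sqrt L\|b^\circ\|_1-\iota$.
- The second term is at least $v'\Gamma v+v'\tilde\Gamma b^\circ+\eta\|b^\circ\|^2-\iota$. Here we use that every pair in the support of $b^\circ$ has a tame endpoint.
- In the third term, replace $\tilde\Sigma$ by $\Sigma_0$ at cost $O(\iota)$. The cross terms are multiples of $\operatorname{tr}(vPb^\circ)$ and $\operatorname{tr}(vb^\circ P)$, which vanish because the supports are disjoint. This term is thus at least $-\frac12v'\Gamma v-C\eta^2\|b^\circ\|^2-\iota$.

Combining these bounds with (S.7) and (S.8), for small $\eta$ we have on $G$
$$
T(M)\ge-q(X_{B^c})+\tfrac\eta2\|b^\circ\|^2-C\eta\sqrt L\|b^\circ\|_1-\iota\ \ge\ -q(X_{B^c})-C_2\eta L|B|-\iota .
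$$
By (S.4), it follows that $\mathrm E_0\{1_G\mathcal L(X)e^{-q(X_{B^c})}\}\le e^\iota p^{C_2\eta|B|}$.

Now $\mathcal L(X)e^{-q(X_{B^c})}$ is a nonrandom multiple of $e^{\xi'b}$. The bound on its expectation is therefore also a pointwise bound. On $G$, simultaneously for all $(t,X)\in\mathcal K$,
$$
\mathcal L(X)\le e^\iota p^{C_2\eta|B|}\,W(b)\,e^{q(X_{B^c})},\qquad W(b)=\frac{1_Ge^{\xi'b}}{\mathrm E_0(1_Ge^{\xi'b})}. \tag{S.9}
$$
The factor $W(b)$ has mean one and does not depend on $X_{B^c}$.

*Step 3: summing over exceptional pairs.* The sets $(U,B)$ that arise have three properties:

- $|U|\le p^{1-c_1}$;
- every anchor in $B$ touches $U$;
- every null pair in $B$ touches $U$, has length at most $R+2r$, or is linked to another null pair in $B$.

Let $\bar h=2\sum_kh_{2^{-k}t_1}$, summed over $k\ge0$ with $2^{-k}t_1\ge t_0$. Then $h_t\le\bar h$ for $t\in[t_0,t_1]$. Moreover, $\int\bar h\le CL$ and $\bar h(x)\le Ct_1/x^2$.

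Let $\bar\Pi_B$ be the prior measure of $b$ with $h_t$ replaced by $\bar h$. Restrict it to $|b_e|>\delta$ on null pairs, and to
$$
|b_{jj}|\le p^2\prod_{e\in B\text{ null},\ e\ni j}\max(1,|b_e|)^{1/12}
$$
on diagonal pairs. The last restriction follows from (d), because a diagonal pair $\{j,j\}$ in $B$ forces every significant pair containing $j$ into $B$. Define
$$
\Xi=\sum_{U,B}p^{(C_2+1)\eta|B|}\int W(b)\,d\bar\Pi_B ,
$$
where the sum is over all $(U,B)$ with the three properties.

To bound $\mathrm E_0\Xi$, integrate the diagonal entries first. The choices of $U$ and the anchors contribute $e^\iota$. Each null pair contributes at most $w=p^{-1+(C_2+1)\eta+o(1)}$.

Split the null pairs of $B$ into connected components under linking. There are at most $2p^{2-c_1}$ possible singletons, and at most $p^2(p^{o(1)})^k$ possible components of size $k\ge2$. Choosing $(C_2+1)\eta<c_1/2$ gives
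$$
\mathrm E_0\Xi\le\exp\Big\{\iota+2p^{2-c_1}w+\sum_{k\ge2}p^2(p^{o(1)}w)^k\Big\}\le e^\iota .
$$
After enlarging $\iota$, we have $\Xi\le e^\iota$ with probability tending to one.

Given $t$ and $X_{B^c}$, replace the entries $X_e$, $e\in B$, by arbitrary values in $[-p^{-1/2},p^{-1/2}]$. These replacements have $\Pi_t$-mass at least $2^{-|B|}p^{-C|U|}$. By (b) and (c), each resulting matrix lies in $\mathcal A$. By (S.8), its exponent in $\mathcal R$ is at least $q(X_{B^c})-|B|-\iota$.

Integrate (S.9), and separate the cases $|B|\le\iota'$ and $|B|>\iota'$, where $\iota'$ is the number of changes allowed in defining $\mathcal S^+$. Since $2ep^{-\eta}\le e^{-1}$, we obtain
$$
\int_{\mathcal S\cap\mathcal K}\mathcal L\,d\Pi\le e^\iota\big\{\mathcal R(\mathcal S^+)+e^{-\iota'}|\mathcal R|\big\}. \tag{S.10}
$$
The $\iota$ in this bound does not depend on $\iota'$.

*Step 4: the matching lower bound.* On $G$, for $t\in[t_0,t_1]$ and distant $e$, we have $m_e(t)\ge1/2$ and $q_e\le z_e^2/2$. By (S.2), conditionally on $t$,
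$$
Q(|\theta_e|>\delta)\le CH\chi_e,\qquad Q(|\theta_e|>L)\le e^{-cL^2},
$$
$$
\mathrm E_Q(|\theta_e|+\theta_e^2)\le CL^2\chi_e,\qquad \mathrm E_Q\theta_e^21_{|\theta_e|\le\delta}\le C\delta t_1 .
$$
By Lemma S.1, the following bounds on sums over distant pairs hold with probability tending to one:
$$
\sum_e\chi_e\le pL^8,\qquad \sum_{\text{length}\le R+2r}\chi_e+\sum_{e\ne f\text{ linked}}\chi_e\chi_f\le p^{1-c},\qquad \max_j\sum_{e\ni j}\chi_e\le\sqrt K .
$$
For the last bound, expand a fixed moment of the sum, and retain a maximal unlinked subfamily in each product. Lemma S.1(1) bounds every fixed moment by $p^{o(1)}$, which suffices for a union bound over $j$.

Now fix $t$ and near entries in $\mathcal A$. By Markov's inequality and (S.3), the distant entries have all of the following properties with conditional $Q$-probability at least $1/2$:

- they are bounded by $L$, and their absolute column sums are at most $K$;
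- their squares sum to at most $pL^{11}$, and the small ones contribute at most $pL^7\delta$;
- at most $p^{1-c}$ significant ones are linked to a near pair or to another significant distant pair.

On this set $\|X\|_{\rm op}\le Kp^{o(1)}$, so $\Omega$ is positive definite. By (S.1) and the argument for (S.8), $\log\mathcal L$ differs from the exponent in $\mathcal R$ by $O(\iota)$. Hence $\int\mathcal L\,d\Pi\ge e^{-\iota}|\mathcal R|$.

Divide (S.10) by this bound, take $\iota'=2\iota+L$, and apply Lemma S.3. ∎

## S.4 Proof of Theorem 3.1

Propriety was shown in Lemma S.3. Suppose that $k=\lceil pL^{-A}\rceil$ distant pairs violate the stated bound. Then there are sets $A_e$ for which
$$
T=\frac1k\sum_e\big\{1(\omega_e\in A_e)-Q_e^\tau(A_e)\big\}
$$
has posterior mean greater than $L^{-A}$. Since $T\le1$, we have $\Pi(T>L^{-A}/2\mid Y)\ge L^{-A}/2$.

Changing $\iota$ entries changes $T$ by $o(L^{-A})$. Hoeffding's inequality, applied conditionally on $t$, gives $Q(T>L^{-A}/4)\le\exp(-kL^{-2A}/8)$. This contradicts Proposition S.4. That proposition applies to data-dependent sets because it holds for all sets simultaneously. ∎

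## S.5 The Distant Pairs under $Q$

From here through Section S.7, assume (A3) as well. Put
$$
\psi(z)=\int_0^{|z|}(|z|-u)e^{u^2/2}\,du,\qquad w_e(t)=\frac{2t\sqrt{\gamma_e}}\pi,\qquad t_*=\sqrt n\,\tau_* .
$$
Then $\psi(z)\sim e^{z^2/2}/z^2$ as $|z|\to\infty$, and $t_*\asymp\sqrt L/p$. Also,
$$
\sum_{e\text{ distant}}w_e(t_*)\sim k_*\sqrt{\pi L}. \tag{S.11}
$$

**Lemma S.5.** *The following hold, uniformly in $t\le t_1$ and distant $e$.*

*(1) On $G$, $m_e(t)=[1+w_e(t)\{\psi(z_e)-1\}]\{1+O(t^2L^3)\}$. Given $t$, the $Q$-probability that $\theta_e$ and $z_e$ have opposite signs is $\{1+o(1)\}/\{2m_e(t)\}$.*

*(2) $\sum_e\log m_e(t)=-k_*t/t_*+o_P(p)(1+t/t_*)$.*

*(3) For fixed $u>0$, the number of $e$ with $w_e(t_*)\psi(z_e)>u$ is $\{1+o_P(1)\}k_*/(2uL)$.*

*Proof.* (1) By rescaling, take $\gamma_e=1$. Then $m_e(t)-1=\int\{\cosh(z_ex)e^{-x^2/2}-1\}h_t(x)\,dx$. Differentiating twice in $z$ and evaluating at $z=0$ shows that
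$$
\int\{\cosh(zx)e^{-x^2/2}-1\}x^{-2}\,dx=\sqrt{2\pi}\{\psi(z)-1\}. \tag{S.12}
$$
Split the integral for $m_e(t)-1$ at $|x|=L^{-1/2}$. By (S.2), replacing $h_t(x)$ by $a_0t/x^2$ causes an error of at most $CLt^2+CL^2t^3e^{z_e^2/2}$. The approximation to $m_e(t)$ is at least $c\max(1,te^{z_e^2/2}/L)$, which gives the stated relative error. The sign statement follows from $\int_0^\infty e^{-|z_e|x-x^2/2}h_t(x)\,dx\to1/2$.

(2) By (1), we may replace the sum by the concave function
$$
D(t)=\sum_e\log[1+w_e(t)\{\psi(z_e)-1\}].
$$
The summands of $tD'(t)$ have the form $g=w(\psi-1)/\{1+w(\psi-1)\}$.

By (S.12) and Fubini's theorem, $\mathrm E\psi(Z)=1$. Hence $\mathrm Eg(Z)=-w\,\mathrm E[\{\psi(Z)-1\}g(Z)]$. Suppose $w=p^{-1+o(1)}$, and fix $\varepsilon>0$. Then $g$ is $O(p^{-c})$ for $|Z|\le(1-\varepsilon)\sqrt{2L}$, is $1-o(1)$ for $|Z|\ge(1+\varepsilon)\sqrt{2L}$, and lies in $[0,1]$ in between. Therefore
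$$
\mathrm Eg(Z)\sim-2w\int_{\sqrt{2L}}^\infty\frac{dz}{\sqrt{2\pi}\,z^2}=-\frac w{\sqrt{\pi L}} .
$$
Apply Lemma S.1(2) to $g+w/(1-w)$, and use (S.11). This gives $D'(t)=-\{1+o_P(1)\}k_*/t_*$ at $t=1/(pL)$ and at $t=t_1$. By concavity, the same holds uniformly between these points.

For $t\le1/(pL)$, on $G$ we have $|D(t)|\le C(pL)^{-1}\sum_e\{1+\psi(\bar z_e)\}=O_P(p/L)$. This proves (2).

(3) As $y\to\infty$, $P\{\psi(Z)>y\}\sim\sqrt{2/\pi}\,y^{-1}(2\log y)^{-3/2}$. Set $y=u/w_e(t_*)$, sum using (S.11), and apply Lemma S.1(2). ∎

## S.6 The Near Pairs under $Q$

Let $V_E$ be the space of symmetric matrices with off-diagonal support in $E$, and let $\Gamma_E$ be the corresponding block of $\Gamma$. Let $\theta^E$ be the projection of $\mu$ onto $V_E$ in the norm $\|u\|_\Gamma^2=u'\Gamma u$. Thus
$$
F(E)=\tfrac12\|\theta^E-\mu\|_\Gamma^2+L|E| .
$$
Let $u^E\in V_E$ be $\Gamma_E^{-1}$ applied to the corresponding entries of $\xi$. Then $\hat\theta^E=\theta^E+u^E$ maximizes $q(\theta-\mu)$ over $V_E$. For $E=E_*$, write $\theta^*$, $u^*$, $\hat\theta$ and $\Gamma_*$. Let $\nu_*$ be the law $\mathrm{Normal}(\hat\theta,\Gamma_*^{-1})$ on $V_{E_*}$.

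Deleting one edge from $E_*$ cannot decrease $F$, and neither can adding one. The first fact gives $\Gamma_{ee}(\theta_e^*)^2\ge2L$ on $E_*$. The second gives $\|\Gamma(\theta^*-\mu)\|_\infty\le C\sqrt L$. Hence, for some $c_2>0$,
$$
\min_{e\in E_*}|\theta^*_e|\ge4c_2\sqrt L,\qquad\|\theta^*-\mu\|_\infty\le C\sqrt L. \tag{S.13}
$$

**Lemma S.6.** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, with probability tending to one, each of the following sets has $Q$-probability at most $e^{-c_\varepsilon p}$:*
$$
\{|t/t_*-1|>\varepsilon\},\qquad\{|E(\theta)\triangle E_*|>\varepsilon p/L\},\qquad\Big\{f(\theta^\flat)>\int f\,d\nu_*+\varepsilon\sqrt p\Big\}.
$$
*The last bound holds simultaneously for all 1-Lipschitz functions $f$.*

*Proof.* For a graph $E\subset\mathcal N$, put $d=|E\triangle E_*|$ and $\Phi=F(E)-F(E_*)\ge\kappa Ld$. The $o(\cdot)$ terms below are uniform in $E$, on an event of probability tending to one. Considering $d\ge p/L^2$ and $d<p/L^2$ separately gives
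$$
\log\binom{|\mathcal N|}d=o(p+Ld). \tag{S.14}
$$

*Step 1: the noise.* Every $u$ supported on $\mathcal N$ satisfies
$$
\mathrm E_0(1_Ge^{\xi'u})\le e^{C\|u\|^2}. \tag{S.15}
$$
Indeed, on $G$ the entries of $u$ exceeding $L$ in absolute value contribute at most $C\|u\|^2/\sqrt L$ to $\xi'u$. The remaining entries form a matrix of operator norm $p^{o(1)}$, to which we apply (S.1) and $\mathrm E_0\mathcal L=1$.

By (S.15) and a net argument, the supremum of $(\xi'u)^2$ over unit vectors in a fixed $k$-dimensional subspace of such $u$ is at most $C(k+x)$ on $G$, except with probability $e^{-x}$. This gives the first of the following bounds, and (S.15) applied to each coordinate gives the second:
$$
\|u^*\|^2\le Cp,\qquad\sum_e(u_e^*)^21(|u_e^*|>c_2\sqrt L)=o(p). \tag{S.16}
$$

Let $E'=E\cup E_*$. Pythagoras' identity and $F(E')\ge F(E_*)$ give
$$
\|\theta^{E'}-\theta^*\|_\Gamma^2\le2Ld,\qquad \|\theta^{E'}-\theta^E\|_\Gamma^2\le2\Phi+4Ld .
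$$
So $\|\theta^E-\theta^*\|^2\le C\Phi$.

Apply the net bound to the line through $\theta^E-\theta^*$, and to the $\Gamma$-orthogonal complements of $V_E$ and $V_{E_*}$ in $V_{E'}$. Each has dimension at most $d$. A union bound using (S.14) yields
$$
|\xi'(\theta^E-\theta^*)|+\|u^{E'}-u^E\|^2+\|u^{E'}-u^*\|^2=o(p+\Phi).
$$
We also have
$$
q(\hat\theta^E-\mu)=\xi'(\theta^E-\mu)-\tfrac12\|\theta^E-\mu\|_\Gamma^2+\tfrac12\|u^E\|_\Gamma^2,\qquad \|u^E\|_\Gamma^2\le\|u^*\|_\Gamma^2+\|u^{E'}-u^*\|_\Gamma^2 .
$$
Consequently $\|\hat\theta^E-\hat\theta\|^2\le C\Phi+o(p)$, and
$$
q(\hat\theta^E-\mu)-L|E|\le q(\hat\theta-\mu)-Lk_*-\Phi+o(p+\Phi). \tag{S.17}
$$

*Step 2: an upper bound for $\mathcal R$.* Put $x=t/t_*$ and $P_*=\prod_{e\in E_*}a_0t_*/(\theta_e^*)^2$. Suppose $E(\theta)=E$, and let $u=\theta^\flat-\theta^*$.

For $e\in E\cap E_*$, the quantity $\log\{(\theta_e^*)^2/\theta_e^2\}$ is at most $C|u_e|/\sqrt L$ if $|u_e|\le|\theta_e^*|/2$. Otherwise it is at most $2\log(2H|u_e|)=o(u_e^2)$. For $e\in E\setminus E_*$, we have $a_0t_*/\theta_e^2\le e^{-L+o(L)}$. For $e\in E_*\setminus E$, we have $(\theta_e^*)^2/(a_0t_*)\le e^{L+o(u_e^2)}$. By (S.2), therefore,
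$$
\prod_{e\in E}h_t(\theta_e)\le x^{|E|}P_*\exp\{-L(|E|-k_*)+o(p+\Phi+\|u\|^2)\}.
$$

Here $\|u\|^2\le C(p+\Phi+\|\theta^\flat-\hat\theta^E\|^2)$. Moreover,
$$
q(\theta^\flat-\mu)=q(\hat\theta^E-\mu)-\tfrac12\|\theta^\flat-\hat\theta^E\|_\Gamma^2,
$$
and $\det\Gamma_E=e^{O(d)}\det\Gamma_*$ by taking Schur complements.

Integrate out the remaining entries, and use (S.17) and Lemma S.5(2). The image of $\mathcal R$ under $(t,E(\theta),\theta^\flat)$ is at most
$$
\mathcal Z\,x^{|E|}\exp\{-k_*x-\Phi+o(p+px+\Phi)\}\,\Pi(dt)\,\nu_E(d\theta^\flat). \tag{S.18}
$$
Here $\mathcal Z=P_*e^{q(\hat\theta-\mu)}\det(\Gamma_*/2\pi)^{-1/2}$. The law $\nu_E$ is Gaussian on $V_E$, with mean $\hat\theta^E$ and covariance equal to a scalar $1+o(1)$ times $\Gamma_E^{-1}$.

*Step 3: a lower bound for $|\mathcal R|$.* Restrict to $x\in[1,1+1/p]$. Require the off-diagonal near entries outside $E_*$ to be at most $p^{-1/2}$ in absolute value. These restrictions have prior mass $e^{-o(p)}$.

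Let $\tilde u$ be $u^*$ with the entries exceeding $c_2\sqrt L$ in absolute value set to zero. Restrict further to $\theta^\flat=\theta^*+\tilde u+g$, where $g\in V_{E_*}$, $\|g\|_\infty\le c_2\sqrt L$ and $\|g\|^2\le Cp$. By (S.13), these matrices lie in $\mathcal A$ and have $E(\theta)=E_*$. By (S.2) and (S.16),
$$
\prod_{e\in E_*}h_t(\theta_e)\ge P_*e^{-o(p)},\qquad q(\theta^\flat-\mu)\ge q(\hat\theta-\mu)-\tfrac12\|g\|_\Gamma^2-o(p).
$$

For a centered Gaussian vector, a symmetric box has probability at least the product of its marginal probabilities (Šidák, 1967). The allowed values of $g$ thus have $\mathrm{Normal}(0,\Gamma_*^{-1})$-probability at least $(1-p^{-c})^{Cp}-e^{-p}=e^{-o(p)}$. With Lemma S.5(2), this gives $|\mathcal R|\ge\mathcal Ze^{-k_*-o(p)}$.

*Step 4: conclusion.* Put $\bar x=\max(x,1/L)$. Since $x\le L^6$, we have $x^{|E|}\le\bar x^{k_*}e^{Cd\log L}$. Dividing (S.18) by the lower bound gives
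$$
Q(dt,E,d\theta^\flat)\le\exp\Big\{-\frac{k_*}2(\bar x-1-\log\bar x)-\frac\Phi2+o(p)\Big\}\Pi(dt)\,\nu_E(d\theta^\flat).
$$
By (S.14), $\sum_Ee^{-\Phi/4}\le e^{o(p)}$. This proves the first two claims. It also shows that $Q(\Phi>\varepsilon'p)$ is exponentially small in $p$ for each $\varepsilon'>0$.

Suppose $\Phi\le\varepsilon'p$. Couple $\nu_E$ and $\nu_*$ by projecting a single standard Gaussian vector, for the $\Gamma$ inner product, onto $V_E$ and $V_{E_*}$. After scaling and adding the means, the expected squared distance is at most $C\varepsilon'p+o(p)$. For small $\varepsilon'$, the two means of $f$ therefore differ by at most $\varepsilon\sqrt p/2$. Gaussian concentration under $\nu_E$ proves the last claim. ∎

## S.7 Proofs of Theorems 3.2 and 4.1

**Theorem 3.2(1).** Combine Lemma S.6 with Proposition S.4.

**Theorem 3.2(2).** We treat three classes of pairs. Fix $\varepsilon>0$ and put $k=\lceil\varepsilon p/L\rceil$, so that $\iota=o(k)$.

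*Edges of $E_*$.* Let $f$ be the Euclidean distance to the cube of half-width $2c_2\sqrt L$ centered at $\theta^*$. By (S.16), $\int f\,d\nu_*=o(\sqrt p)$. By (S.13), each $e\in E_*$ with $\theta_e\theta_e^*\le0$ contributes at least $4c_2^2L$ to $f(\theta^\flat)^2$.

Lemma S.6 and Proposition S.4 now show that the number of such edges is $o(p/L)$ with posterior probability tending to one. Within any set of $k$ edges of $E_*$, the posterior expected fraction with the wrong sign is therefore $o(1)$. An unselected edge has the wrong sign with posterior probability at least $\alpha/2$. Hence fewer than $k$ edges of $E_*$ are unselected.

*Near pairs outside $E_*$.* Suppose $k$ of these are selected, and let $a_e$ be the more probable sign of each. Then $T=k^{-1}\sum_ea_e\operatorname{sgn}\theta_e$ has posterior mean greater than $1-\alpha$.

Under $Q$, given $t$ and $\theta^\flat$, the signs of the off-diagonal near entries outside $E(\theta)$ are independent and fair. Lemma S.6 and Hoeffding's inequality give $Q\{T>(1-\alpha)/4\}\le e^{-ck}$. By Proposition S.4, the posterior mean of $T$ is at most $(1-\alpha)/2+o(1)$, which is a contradiction.

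*Distant pairs.* Theorem 3.1, Part (1) and Lemma S.5(1) give
$$
s_e=\frac1{1+w_e(t_*)\psi(z_e)}+o_P(1),
$$
uniformly over all but $o(p/L)$ distant pairs. Apply Lemma S.5(3) with $u$ slightly above and slightly below $(1-\alpha)/\alpha$. The number of selected distant pairs is $\{1+o_P(1)\}\alpha k_*/\{2(1-\alpha)L\}$.

Since $\varepsilon$ was arbitrary and no distant pair belongs to $E_0$, Part (2) follows.

**Theorem 3.2(3).** The sum of the $k$ smallest $s$-values is $\int_0^1(k-|\hat E_\alpha|)_+\,d\alpha$. By Part (2) and monotonicity in $\alpha$, this equals $(k-k_*)_++o_P(1)(k+p)$ uniformly in $k$. The cumulative rule therefore has size $\{1+o_P(1)\}k_*/(1-\beta)$. In particular, it contains $\hat E_{1/2}$ with probability tending to one. ∎

**Theorem 4.1.** Here $\theta^*=\mu$. Put $\tilde\omega_e=\hat\theta_e/\sqrt n$. This variable is unbiased, with variance $(\Gamma_*^{-1})_{ee}/n=v_e/n$. Its error is an average of independent centered Gaussian quadratic forms with bounded third moments, and $v_e\ge c$. It is thus asymptotically normal uniformly in $e$.

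For each $e\in E_0$, choose a test function $f_e$ that nearly attains the bounded Lipschitz distance in Part (1). As functions of $\theta_e$, these are uniformly bounded and uniformly Lipschitz. Apply Lemma S.6 to a constant multiple of $k_*^{-1/2}\sum_ef_e$.

Replacing $\theta^\flat$ by $\theta$, or changing $\iota$ entries, alters $k_*^{-1}\sum_ef_e$ by $o(1)$. By Proposition S.4, the posterior mean of this average exceeds its $\nu_*$-mean by at most $o_P(1)$. This proves Part (1).

Convergence in bounded Lipschitz distance to the normal law implies convergence of each fixed quantile. Part (2) follows from this and the asymptotic normality of $\tilde\omega_e$. ∎

## S.8 Proof of Theorem 3.3

The criterion $F$ is invariant under rescaling of the variables. In Parts (1) and (2), we may therefore take $\Omega_0$ to have unit diagonal.

(1) We have $X'\Gamma X\ge\lambda^{-2}\sum_{i<j}X_{ij}^2$. Hence
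$$
F(E)-F(E_0)\ge\sum_{e\in E_0\setminus E}\Big(\frac{n\rho_e^2}{2\lambda^2}-L\Big)+L|E\setminus E_0|\ge\frac\varepsilon2L\,|E\triangle E_0| .
$$

(2) Here $\Sigma_0=I+o(1)$ in the maximum row sum norm. In the same norm, $\Gamma$ is within $o(1)$ of the diagonal matrix with entries 1 on off-diagonal pairs and $1/2$ on diagonal pairs. Thus $\theta_e^E=\mu_e+o(\sqrt L)$, uniformly in $E$ and $e\in E$. Deleting $e$ from $E$ changes $F$ by
$$
\frac{(\theta^E_e)^2}{2(\Gamma_E^{-1})_{ee}}-L=\frac{n\rho_e^2}2-L+o(L).
$$
Passing from $E_*$ to any graph one pair at a time proves the margin condition.

(3) Let $p$ be divisible by four, and put $a=\sqrt{3L/n}$. Let every diagonal block of $\Omega_0$, indexed by $0,1,2,3$, equal
$$
\begin{pmatrix}1&a&a&0\\a&5&4&-6\\a&4&5&-6\\0&-6&-6&9\end{pmatrix}.
$$
Take $\mathcal G$ to be complete on each block. The inverse of the lower right $3\times3$ block has unit diagonal, $(1,2)$ entry $0$, and $(1,3)$ and $(2,3)$ entries $2/3$.

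The criterion $F$ is additive over blocks, and each pair joining two blocks only adds $L$. Omitting an edge among $1,2,3$ costs order $n$. With these three edges included, the remaining contribution of a block depends on the neighbors given to vertex 0. Up to $o(L)$, it is as follows.

| Neighbors of 0 | none | $\{1\}$ or $\{2\}$ | $\{3\}$ | two or more |
|---|---|---|---|---|
| Contribution to $F$ | $3L$ | $5L/2$ | $4L/3$ | at least $2L$ |

So (A3) holds, and in each block $E_*$ consists of the three strong edges and the false edge $\{0,3\}$. Theorem 3.2(2) gives $\mathrm{FDP}\to1/4$.

(4) We use Fano's method. Let $E_0$ be a uniformly random perfect matching with adjacency matrix $A$. Put $\Omega_0=I+\rho A$, where $n\rho^2=(2-\varepsilon)L$. Comparison with $\mathrm{Normal}\{\mathbf 0,(1-\rho^2)^{-1}I\}$ bounds the mutual information between $E_0$ and $Y$ by
$$
-\frac{np}4\log(1-\rho^2)=\Big\{1-\frac\varepsilon2+o(1)\Big\}\frac{pL}2 .
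$$

Let $k=\lceil(1-\varepsilon/4)p/2\rceil$, and consider the event that $|\hat E|\le p$ and $|\hat E\cap E_0|\ge k$. If $Y$ and $E_0$ were independent, this event would have probability at most $2^p(\varepsilon p/5)^{-k}$. By the data processing inequality, its actual probability is at most
$$
\frac{1-\varepsilon/2}{1-\varepsilon/4}+o(1).
$$
This is bounded away from one, whereas $\mathrm{FDP}\to0$ and $\mathrm{TPR}\to1$ would force the probability to tend to one. ∎
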